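# ONLINE ROUTING IN CONGESTED NETWORKS WITH SELFISH BACKGROUND FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online routing when outside traffic reacts to the platform. In each round the platform routes divisible flow, and background users then reach a Wardrop equilibrium under unknown edge costs. The platform knows the demands, observes the resulting loads, and receives noisy costs on the edges it uses. We assume that it can place some flow on every edge. For arbitrary nondecreasing Lipschitz costs, we bound the expected regret against optimal Stackelberg routing. The bound is $\widetilde O(T^{3/4})$ when the noise level does not depend on the routed flow, and $\widetilde O(T^{4/5})$ when the variance has a term inversely proportional to that flow. Both bounds are polynomial in the network size, and among such bounds both exponents are optimal. The lower bounds use networks with $O(\log T)$ edges and affine costs in which only free-flow times are unknown. On networks of that size, losing either the load or the cost observations forces nearly linear regret. The results are statistical: the algorithm solves a nonconvex planning problem in every round.

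## 1 INTRODUCTION

A navigation platform shares the roads with drivers it does not control. Anonymous (2027) models these drivers as a background flow whose mean is unaffected by the platform. That paper proves $\widetilde O(\sqrt T)$ regret for affine costs when this flow has residual variance. It leaves open both nonlinear costs and background flow that responds to the routing.

We address the two together. When the platform clears a road, other drivers move onto it. The natural benchmark is therefore the Stackelberg routing, which is the best decision once this reaction is anticipated.

The reaction creates three obstacles. The platform's cost becomes a nonconvex function of a high-dimensional flow, so black-box methods give regret exponents that approach one as the network grows. The platform cannot choose the loads at which it samples a cost, because outside drivers may undo its changes. Finally, the equilibrium can amplify a small error on one edge into a much larger error on another.

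We show that the problem is nevertheless learnable with polynomial dependence on the network, and we determine the exponent of $T$. Throughout, edge loads are observed and the platform can cover every edge. Our contributions are the following.

- **Square-root error with inflated demand.** For continuous nondecreasing costs, our algorithm competes with a benchmark whose demand is inflated by a factor $1+s$. The additive error is $\widetilde O(m\sigma\sqrt T/s)$, where $m$ is the number of edges and $\sigma$ is the noise scale. The benchmark reserves the same share of its flow for covering edges as the learner does (Theorem 1).
- **Regret against the Stackelberg optimum.** For Lipschitz costs and announced demands, the regret is $\widetilde O(T^{3/4})$ or $\widetilde O(T^{4/5})$, according to the noise model (Theorem 2). We need no convexity, strict monotonicity, parametric form or excitation.
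- **Matching exponents.** Both rates are tight up to logarithms on networks with $O(\log T)$ edges, even when all costs are affine with known slopes (Theorem 3). In this sense, learning whole congestion curves is no harder than learning free-flow times.
- **Necessity of the feedback.** Without load observations, cost observations or coverage, the regret can be $T/\mathrm{polylog}\,T$ on networks with $O(\log T)$ edges (Proposition 3).

### 1.1 RELATED WORK

**Learning congestion costs.** Our protocol and noise model follow Anonymous (2027). In that paper and in Gollapudi et al. (2023), no traffic re-equilibrates after the platform acts.

**Stackelberg routing and tolls.** Korilis et al. (1997) and Roughgarden (2004) study Stackelberg routing with known costs. The closest work with unknown costs is Bhaskar et al. (2014), who observe equilibrium flows only. They induce target flows on series-parallel graphs, and show that learning an equivalent cost model on general graphs takes exponentially many queries. Roth et al. (2016) and Cui et al. (2024) learn tolls. We know of no earlier sublinear regret bound against optimal Stackelberg routing on general networks with polynomial dependence on their size.

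**Learning against a follower.** Maddux et al. (2025) model the leader's cost as a black box, using Gaussian processes. Zhao et al. (2023) show that an informed follower can make learning exponentially hard by hiding a threshold function. Our lower bounds use the same hiding idea. They combine it with exponential amplification in multicommodity networks, a phenomenon known from Englert et al. (2010) and Lin et al. (2011).

**Techniques.** Comparison with inflated demand goes back to Roughgarden & Tardos (2002). Our use of it resembles the perturbation of the lower-level problem in first-order bilevel methods (Kwon et al., 2023). Our auditors combine the bonus of Auer et al. (2002), implicit exploration (Kocák et al., 2014), and a harmonic-sum bound familiar from one-sided feedback (Cesa-Bianchi et al., 2017).

## 2 PRELIMINARIES

### 2.1 PROBLEM FORMULATION

Let $G=(V,E)$ be a directed multigraph with $m$ edges, whose simple paths have at most $H$ edges. Edge $e$ has an unknown, continuous, nondecreasing unit cost $c_e:[0,1]\to[0,1]$. We write $c(z)=(c_e(z_e))_{e\in E}$. The horizon is $T\ge3$.

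In round $t$ the environment, which may use the whole past, announces origin–destination demands for the platform and for the background users. Their total volume is at most $1/2$, which leaves room for inflation. Let $\mathcal N_t$ and $\mathcal U_t$ be the polytopes of edge loads of simple-path flows serving the two sets of demands. Some background users may be tied to fixed routes. Every vector $w$ with $0\le w\le n+u$, $n\in\mathcal N_t$ and $u\in\mathcal U_t$ satisfies
$$\|w\|_\infty\le\tfrac12,\qquad \|w\|_1\le\tfrac H2,\qquad \|w\|_2\le\tfrac{\sqrt H}2. \tag{1}$$

The platform chooses $n_t\in\mathcal N_t$. Write $\mathrm{BR}_t(\lambda)=\arg\min_{u\in\mathcal U_t}\langle\lambda,u\rangle$ for the shortest-path background flows under edge costs $\lambda$. The background users reach a Wardrop equilibrium:
$$u_t\in\mathrm{BR}_t(\lambda_t),\qquad \lambda_t=c(z_t),\qquad z_t=n_t+u_t.$$
The environment may select any equilibrium. The platform observes $u_t$. On each edge with $n_{t,e}>0$ it also observes $Y_{t,e}=\lambda_{t,e}+\xi_{t,e}$.

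### 2.2 OBJECTIVE

Fix $\beta\in[0,1]$. The cost of a decision $n$ with equilibrium $(u,\lambda)$ is $J_t(n)=\langle n+\beta u,\lambda\rangle$. Thus $\beta=0$ counts only the platform's users, and $\beta=1$ gives the social cost. Define
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big[J_t(n_t)-\min_{n\in\mathcal N_t}J_t(n)\Big].$$

**Inflated demand.** For $s\in[0,1]$, put
$$w(n,u)=n+\beta u,\qquad p(n,u)=n+u+s\,w(n,u)\in[0,1]^E.$$
An *inflated equilibrium* at $n$ is a pair with $u\in\mathrm{BR}_t(\lambda)$ and $\lambda=c(p(n,u))$. It describes the network when platform traffic is scaled by $1+s$ and background traffic by $1+\beta s$. Let $J_t^s(n)=\langle w(n,u),\lambda\rangle$, so that $J_t^0=J_t$. Appendix A.1 shows that these values are well defined.

## 3 ALGORITHM

Our algorithm, AUDITROUTE, never estimates a cost function. It proposes an inflated equilibrium and pays a price for each statement about the costs that the proposal implies. The statements contradicted by the data become more expensive.

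**Plans and claims.** A *plan* is a pair $(\tilde u,\tilde\lambda)$ with $\tilde\lambda\in[0,1]^E$ and $\tilde u\in\mathrm{BR}_t(\tilde\lambda)$. Let $p=p(n,\tilde u)$. If the plan were an inflated equilibrium at $n$, monotonicity would give $c_e(y)\le\tilde\lambda_e$ for $y\le p_e$, and $c_e(y)\ge\tilde\lambda_e$ for $y\ge p_e$. We call these inequalities the plan's *claims*.

**Auditors.** An auditor prices claims of the form $v^\star\le v$ about one unknown number $v^\star\in[0,1]$. Fix a noise scale $\sigma\ge1$ and let $\epsilon=T^{-1/2}$. Define $j(v)=\min\{\lfloor Tv\rfloor+1,T\}$, so that $v\le j(v)/T\le v+1/T$.

The auditor holds weights $W_t(1),\dots,W_t(T)$, all initially one. Let $Q_t(j)$ be the fraction of the total weight on $\{1,\dots,j\}$. The prices are
$$\pi_t(j)=\frac{2\sigma\epsilon}{Q_t(j)+\epsilon},\qquad \pi_t[v]=\pi_t(j(v)).$$
Note that $\pi_t[v]$ is nonincreasing in $v$.

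In round $t$ the auditor may be *tested*, in which case $I_t=1$ and it receives a claim $v_t$ and an observation $Y_t$. Otherwise $I_t=0$. With $j_t=j(v_t)$, it updates in every round:
$$W_{t+1}(j)=W_t(j)\exp\Big\{\frac{\epsilon\,\pi_t(j)}{4\sigma}-I_t\,\frac{\pi_t(j_t)}{8\sigma^2}\Big(Y_t-\frac{j_t}T\Big)\mathbb 1\{j\le j_t\}\Big\}. \tag{2}$$

For each edge $e$ and load $y\in[0,1]$ we keep two auditors. Auditor $(e,y,+)$ has $v^\star=c_e(y)$, and auditor $(e,y,-)$ has $v^\star=1-c_e(y)$. The total price of a plan's claims on edge $e$ is $P_{t,e}(p_e,\tilde\lambda_e)$, where
$$P_{t,e}(p,v)=\int_0^p\pi^+_{t,e,y}[v]\,dy+\int_p^1\pi^-_{t,e,y}[1-v]\,dy.$$

**Penalized routing.** Define the surrogate cost
$$\widehat J_t(n)=\min\Big\{H,\ \min_{\text{plans }(\tilde u,\tilde\lambda)}\Big[\langle w(n,\tilde u),\tilde\lambda\rangle+\frac1s\sum_eP_{t,e}\big(p_e(n,\tilde u),\tilde\lambda_e\big)\Big]\Big\}. \tag{3}$$
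Let $n_t^\circ\in\mathcal N_t$ carry flow at least $\nu$ on every edge (Assumption 2), and let $\mathcal N_t^\rho=(1-\rho)\mathcal N_t+\rho n_t^\circ$.

**Algorithm 1** AUDITROUTE

*Require:* $s,\rho\in(0,1]$. Set $\sigma=1+\tau_0+\tau_1/\sqrt{\rho\nu}$, with $\tau_0,\tau_1$ as in Assumption 1. In each round:

1. Choose $n_t$ minimizing $\widehat J_t$ over $\mathcal N_t^\rho$.
2. Let $(\tilde u_t,\tilde\lambda_t)$ attain the inner minimum in (3) at $n_t$, and let $p_t=p(n_t,\tilde u_t)$.
3. Route $n_t$. Observe $z_t$ and all $Y_{t,e}$.
4. If $\widehat J_t(n_t)<H$, then for every edge $e$:
   - test $(e,y,+)$ for $z_{t,e}\le y<p_{t,e}$, with claim $\tilde\lambda_{t,e}$ and observation $Y_{t,e}$;
   - test $(e,y,-)$ for $p_{t,e}\le y<z_{t,e}$, with claim $1-\tilde\lambda_{t,e}$ and observation $1-Y_{t,e}$.
5. Update every auditor by (2).

After $t$ rounds the auditors of an edge are piecewise constant in $y$, with at most $2t$ breakpoints. The state is therefore finite. The minima exist because the feasible sets are compact and the prices are lower semicontinuous.

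Step 1 is nonconvex, and we make no claim about its running time. For $\beta=1$, Stackelberg routing is NP-hard even with known costs (Roughgarden, 2004).

## 4 REGRET ANALYSIS

### 4.1 ASSUMPTIONS

Let $\mathcal G_t$ contain everything up to and including round $t$, except the noise of that round.

**Assumption 1 (Cost noise).** *Given $\mathcal G_t$, each $\xi_{t,e}$ with $n_{t,e}>0$ is centered and sub-Gaussian with variance proxy $\tau_0^2+\tau_1^2/n_{t,e}$. The constants $\tau_0,\tau_1\ge0$ are known.*

**Assumption 2 (Coverage).** *For a known $\nu>0$, each $\mathcal N_t$ contains a vector $n_t^\circ$ with all coordinates at least $\nu$.*

**Assumption 3 (Lipschitz costs).** *Every $c_e$ is $L$-Lipschitz, for a known $L\ge1$.*

The noise may be arbitrarily dependent across edges.

### 4.2 THE ERROR OF A PLAN

**Lemma 1 (Edgewise error).** *Let $(u,\lambda)$ be an equilibrium at $n$, with $z=n+u$. Let $(\tilde u,\tilde\lambda)$ be any plan, with $p=p(n,\tilde u)$ and $s>0$. Then*
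$$J_t(n)\le\langle w(n,\tilde u),\tilde\lambda\rangle+\frac1s\sum_e(\lambda_e-\tilde\lambda_e)(p_e-z_e).$$

The error splits over edges, although the equilibrium couples them. It is also linear in $\lambda$, so it can be measured without bias. A term is positive only when the observed point $(z_e,\lambda_e)$ contradicts the claims for the loads between $z_e$ and $p_e$.

### 4.3 AUDITING WITH ONE-SIDED EVIDENCE

The load $y$ may never occur. An observation at a smaller load then gives only a noisy lower bound on $c_e(y)$, and this bound may drift from round to round. Such evidence is enough.

**Lemma 2 (Auditor).** *Let $I_t\in\{0,1\}$ and $v_t,\mu_t\in[0,1]$ be $\mathcal G_t$-measurable. Whenever $I_t=1$, suppose that $\mu_t\le v^\star$ and that $Y_t-\mu_t$ is centered and $\sigma$-sub-Gaussian given $\mathcal G_t$. Then*
$$\mathbb E\sum_{t=1}^T\Big[I_t\big(\mu_t-v_t-\pi_t[v_t]\big)+\pi_t[v^\star]\Big]\le9\sigma\sqrt T\log T.$$

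The term $\pi_t[v^\star]$ appears in every round, tested or not. This allows the benchmark to change over time and to use loads that the learner never sees.

**Proposition 1 (Surrogate).** *Suppose Assumptions 1 and 2 hold. Let $n_t\in\mathcal N_t^\rho$ be chosen by any non-anticipating rule, and follow steps 2–5. There are random variables $B_t\ge0$ such that $\widehat J_t(n)\le J_t^s(n)+B_t$ for all $n\in\mathcal N_t$, and*
$$\mathbb E\sum_{t=1}^T\big[J_t(n_t)-\widehat J_t(n_t)+B_t\big]\le\frac{18m\sigma\sqrt T\log T}{s}.$$

### 4.4 REGRET BOUNDS

**Theorem 1 (Inflated benchmark).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^TJ_t(n_t)\le\mathbb E\sum_{t=1}^T\min_{n\in\mathcal N_t^\rho}J_t^s(n)+\frac{18m\sigma\sqrt T\log T}{s}.$$

**Theorem 2 (Regret bound).** *Under Assumptions 1–3, Algorithm 1 with $\rho=s$, tuned as in Appendix A.4, satisfies*
$$\mathrm{Regret}_T\le38\Big[\sqrt{(1+\tau_0)LHm\log T}\;T^{3/4}+\frac{(LH)^{3/5}(\tau_1m\log T)^{2/5}}{\nu^{1/5}}\;T^{4/5}\Big]. \tag{4}$$

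**Interpretation.** Inflation costs order $sT$ and auditing costs order $\sqrt T/s$, which balance at $T^{3/4}$. When $\tau_1>0$, coverage with a share $s$ of the flow multiplies the noise by $s^{-1/2}$, and the balance moves to $T^{4/5}$. Neither the number of paths nor the number of commodities appears explicitly in (4).

The same exponents hold in two settings closer to Anonymous (2027).

**Proposition 2 (Late demands and contextual costs).** *Suppose Assumptions 1–3 hold.*

*(a) Suppose the background demand is fixed before the platform acts but revealed only afterward. Let $\Phi$ be a finite class of policies mapping the information announced in round $t$ to $\mathcal N_t$. Some algorithm has expected regret against the best policy in $\Phi$ at most the right side of (4) plus $H\sqrt{T\log|\Phi|}$.*

*(b) Suppose instead that a context $X_t$ is announced with the demands, and that the costs in round $t$ are $\psi(X_t,z)^\top\vartheta_e$. Here $\psi\in\mathbb R^{d_c}$ is known and continuous in $z$, $\|\psi\|_2\le1$, and $\|\vartheta_e\|_2\le B$ for a known $B$. Suppose these costs are nondecreasing, $L$-Lipschitz and $[0,1]$-valued in every context. Some algorithm satisfies (4) with $m$ replaced by $\widetilde O(m(d_c+B\sqrt{d_c}))$.*

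## 5 LOWER BOUNDS

**Theorem 3 (The exponents are optimal).** *Fix $\beta\in[0,1]$ and $(\tau_0,\tau_1)\ne(0,0)$. For every $T\ge3$ there are an acyclic network with $m=O(\log T)$ edges, fixed demands satisfying Assumption 2 with $\nu=1/(20m^3)$, and a finite family of affine $1$-Lipschitz costs with the following properties. The members of the family differ only on constant-cost edges. With Gaussian noise, every algorithm has, on some member,*
$$\mathrm{Regret}_T=\Omega\Big(\frac{T^{3/4}}{\log^4T}\Big)\ \text{ if }\tau_1=0,\qquad \mathrm{Regret}_T=\Omega\Big(\frac{T^{4/5}}{\log^4T}\Big)\ \text{ if }\tau_1>0.$$
*The implicit constants depend only on $\tau_0$ and $\tau_1$.*

Hence no bound of the form $\mathrm{poly}(m,1/\nu)\,T^a$ has a smaller exponent than (4). The theorem does not determine the rate on a single fixed network as $T\to\infty$.

**Proof sketch.** A chain of $k$ groups of background commodities acts as a lever, and each stage doubles a change in cost. Up to logarithms, a saving of $4^{-k}$ for one background commodity becomes a saving of $2^{-k}$ for the platform. That commodity finds its saving only if the platform clears a hidden route, which is one of exponentially many. Until then the loads reveal nothing. Identifying the route from noisy costs requires total precision $16^k$. This takes $16^k$ rounds when $\tau_1=0$, and that much detoured flow when $\tau_1>0$.

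**Proposition 3 (Each kind of feedback is needed).** *Fix $\beta\in[0,1]$. In each case below, there are networks with $O(\log T)$ edges, known fixed demands and $1$-Lipschitz costs on which every algorithm has worst-case regret $\Omega(T/\log^4T)$.*

*(a) Loads are observed, but either no costs are observed or Assumption 2 is dropped.*

*(b) The exact cost of every edge is observed, but background loads are not.*

## 6 CONCLUSION

With coverage, observed loads and known demands, a platform can learn to route against selfish traffic for arbitrary nondecreasing Lipschitz costs. Among bounds polynomial in the network size, the optimal exponent is $3/4$, or $4/5$ when precision depends on the routed flow. Three questions remain open: the optimal dependence on $m$, the case of background demands that are never revealed, and whether a planner for known costs can replace step 1.

## REFERENCES

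Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Contextual online routing in congested networks with background flow. Submitted to *ICLR*, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

U. Bhaskar, K. Ligett, L. Schulman, and C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. *FOCS*, 2014.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Q. Cui, M. Fazel, and S. Du. Learning optimal tax design in nonatomic congestion games. arXiv:2402.07437, 2024.

M. Englert, T. Franke, and L. Olbrich. Sensitivity of Wardrop equilibria. *Theory Comput. Syst.*, 2010.

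S. Gollapudi, K. Kollias, C. Maheshwari, and M. Wu. Online learning for traffic navigation in congested networks. *ALT*, 2023.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

Y. Korilis, A. Lazar, and A. Orda. Achieving network optima using Stackelberg routing strategies. *IEEE/ACM Trans. Netw.*, 1997.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

H. Lin, T. Roughgarden, É. Tardos, and A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM J. Discrete Math.*, 2011.

A. Maddux, M. Maljkovic, N. Geroliminis, and M. Kamgarpour. No-regret learning in Stackelberg games with an application to electric ride-hailing. arXiv:2504.03745, 2025.

A. Roth, J. Ullman, and Z. S. Wu. Watch and learn: Optimizing from revealed preferences feedback. *STOC*, 2016.

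T. Roughgarden. Stackelberg scheduling strategies. *SIAM J. Comput.*, 2004.

T. Roughgarden and É. Tardos. How bad is selfish routing? *J. ACM*, 2002.

G. Zhao, B. Zhu, J. Jiao, and M. Jordan. Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518, 2023.

## A PROOFS OF THE UPPER BOUNDS

### A.1 EQUILIBRIA

If $u\in\mathrm{BR}_t(\lambda)$ and $u'\in\mathrm{BR}_t(\lambda')$, adding the two optimality conditions gives
$$\langle\lambda-\lambda',u-u'\rangle\le0. \tag{5}$$

An inflated equilibrium exists. Indeed, minimize the convex function $\sum_e\int_0^{p_e(n,u)}c_e$ over $u\in\mathcal U_t$ and use first-order optimality.

For two inflated equilibria at $n$, we have $p-p'=(1+\beta s)(u-u')$. So (5) gives $\sum_e(\lambda_e-\lambda'_e)(p_e-p'_e)\le0$. Every term is nonnegative, so every term vanishes, and $\lambda=\lambda'$. Hence $J_t^s(n)=\langle n,\lambda\rangle+\beta\min_{u\in\mathcal U_t}\langle u,\lambda\rangle$ is well defined. Its minimum over a compact set of decisions is attained, because the corresponding set of triples $(n,u,\lambda)$ is compact.

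**Proof of Lemma 1.** Let $w=w(n,\tilde u)$. Since $u\in\mathrm{BR}_t(\lambda)$, we have $J_t(n)\le\langle w,\lambda\rangle$. Also $p-z=\tilde u-u+sw$. By (5),
$$\langle\lambda-\tilde\lambda,p-z\rangle\ge s\langle w,\lambda-\tilde\lambda\rangle\ge s\big(J_t(n)-\langle w,\tilde\lambda\rangle\big).\qquad\blacksquare$$

**Lemma 3 (Stability).** *Suppose Assumption 3 holds. Let $u\in\mathrm{BR}_t(\lambda)$ and $u'\in\mathrm{BR}_t(\lambda')$, where $\lambda=c(x+u)$ and $\lambda'=c(x'+u')$. Then $\|\lambda-\lambda'\|_2\le L\|x-x'\|_2$.*

**Proof.** Each $c_e$ is nondecreasing and $L$-Lipschitz. Together with (5), this gives
$$\|\lambda-\lambda'\|_2^2\le L\langle\lambda-\lambda',x+u-x'-u'\rangle\le L\langle\lambda-\lambda',x-x'\rangle.$$
Apply Cauchy–Schwarz. ∎

**Lemma 4 (Cost of inflation and coverage).** *Under Assumption 3, every $n'\in\mathcal N_t$ satisfies $J_t^s\big((1-s)n'+sn_t^\circ\big)\le J_t(n')+2sLH$.*

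**Proof.** Let $(u',\lambda')$ be an equilibrium at $n'$. Let $(u,\lambda)$ be an inflated equilibrium at $n=(1-s)n'+sn_t^\circ$. Then $\lambda=c(x+u)$ with $x=n'+s(n_t^\circ-n'+w(n,u))$. By (1) and Lemma 3, $\|\lambda-\lambda'\|_2\le\frac32sL\sqrt H$. Therefore
$$J_t^s(n)\le\langle n+\beta u',\lambda\rangle=J_t(n')+\langle n'+\beta u',\lambda-\lambda'\rangle+s\langle n_t^\circ-n',\lambda\rangle\le J_t(n')+\tfrac34sLH+\tfrac12sH.\quad\blacksquare$$

### A.2 PROOF OF LEMMA 2

Let $\eta=\epsilon/(4\sigma)$ and $Z_t=\sum_jW_t(j)$. Fix a round and define
$$\omega_j=\frac{W_t(j)}{Z_t},\qquad Q=Q_t(j_t),\qquad \kappa=\frac{\pi_t(j_t)}{8\sigma^2}=\frac\eta{Q+\epsilon},\qquad x_t=\mu_t-\frac{j_t}T.$$
Then $|x_t|\le1$ and $\kappa\le\kappa\sigma\le1/4$. Put
$$a=I_t\big(-\kappa x_t+\kappa^2\sigma^2/2\big),\qquad b_j=\eta\pi_t(j).$$
These satisfy $|a|\le\frac98\kappa\sigma<\frac12$ and $0\le b_j\le\epsilon/2\le\frac12$.

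*One step of the potential.* Jensen's inequality, the sub-Gaussian bound and $\log y\le y-1$ give
$$\mathbb E\Big[\log\frac{Z_{t+1}}{Z_t}\,\Big|\,\mathcal G_t\Big]\le\sum_j\omega_j\big(e^{a\mathbb 1\{j\le j_t\}+b_j}-1\big)\le Q(a+2a^2)+2\sum_j\omega_jb_j.$$
The last step uses $e^{a+b}\le\frac12(e^{2a}+e^{2b})$, the bound $e^y\le1+y+y^2$ for $y\le1$, and $2b_j^2\le b_j$.

For the first term, $a+2a^2\le I_t(-\kappa x_t+4\kappa^2\sigma^2)$. Since $Q\kappa=\eta-\epsilon\kappa\le\eta$ and $\epsilon=4\eta\sigma\le4\eta\sigma^2$,
$$Q(a+2a^2)\le I_t\big(-\eta x_t+\epsilon\kappa+4\eta\sigma^2\kappa\big)\le-\eta I_t\big(x_t-\pi_t(j_t)\big).$$
For the second term,
$$2\sum_j\omega_jb_j=\epsilon^2\sum_j\frac{\omega_j}{Q_t(j)+\epsilon}\le\epsilon^2\int_0^1\frac{dy}{y+\epsilon}=\frac{\log(1+\sqrt T)}T\le\frac{\log T}T.$$
Summing over rounds and using $Z_1=T$,
$$\mathbb E\log Z_{T+1}\le2\log T-\eta\,\mathbb E\sum_tI_t\big(x_t-\pi_t[v_t]\big). \tag{6}$$

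*The true cell.* Let $j^\star=j(v^\star)$. If $I_t=1$ and $j^\star\le j_t$, then $\mu_t\le v^\star\le j_t/T$. So the second term in the exponent of (2) has nonnegative conditional mean at $j^\star$. Hence
$$\mathbb E\log Z_{T+1}\ge\mathbb E\log W_{T+1}(j^\star)\ge\eta\,\mathbb E\sum_t\pi_t[v^\star].$$
Combine this with (6) and $x_t\ge\mu_t-v_t-1/T$. The expectation in the lemma is at most $8\sigma\sqrt T\log T+1\le9\sigma\sqrt T\log T$. ∎

### A.3 PROOF OF PROPOSITION 1

Define
$$B_t=\frac1s\sum_e\int_0^1\Big(\pi^+_{t,e,y}[c_e(y)]+\pi^-_{t,e,y}[1-c_e(y)]\Big)\,dy.$$

*First claim.* An inflated equilibrium at $n$ is a plan with $\tilde\lambda_e=c_e(p_e)$. For $y\le p_e$ we have $\tilde\lambda_e\ge c_e(y)$, and for $y\ge p_e$ we have $1-\tilde\lambda_e\ge1-c_e(y)$. Prices are nonnegative and nonincreasing, so the penalty of this plan in (3) is at most $B_t$. Thus $\widehat J_t(n)\le J_t^s(n)+B_t$.

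*Second claim.* Every edge carries platform flow at least $\rho\nu$, so all observations are available and $\sigma$-sub-Gaussian.

If $(e,y,+)$ is tested, then $z_{t,e}\le y$. Its observation has mean $\mu_t=\lambda_{t,e}\le c_e(y)$. If $(e,y,-)$ is tested, its observation has mean $\mu_t=1-\lambda_{t,e}\le1-c_e(y)$. Lemma 2 therefore applies to every auditor.

Write $A^\pm_{t,e,y}=I_t(\mu_t-v_t-\pi_t[v_t])$ for the corresponding auditor. Suppose $\widehat J_t(n_t)<H$. The tested loads on edge $e$ form the interval between $z_{t,e}$ and $p_{t,e}$. The prices of the tested claims are part of $P_{t,e}$. Hence
$$\int_0^1\big(A^+_{t,e,y}+A^-_{t,e,y}\big)\,dy\ge(\lambda_{t,e}-\tilde\lambda_{t,e})(p_{t,e}-z_{t,e})-P_{t,e}(p_{t,e},\tilde\lambda_{t,e}).$$
By Lemma 1,
$$J_t(n_t)-\widehat J_t(n_t)\le\frac1s\sum_e\int_0^1\big(A^+_{t,e,y}+A^-_{t,e,y}\big)\,dy.$$
This also holds when $\widehat J_t(n_t)=H$, since then the left side is nonpositive and the right side is zero.

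Add $B_t$, sum over $t$, and take expectations. The integrands are bounded, so we may apply Lemma 2 inside the integrals. There are $2m$ integrals over $[0,1]$, which gives the bound. ∎

### A.4 PROOFS OF THEOREMS 1 AND 2

Step 1 and Proposition 1 give $\widehat J_t(n_t)-B_t\le\min_{n\in\mathcal N_t^\rho}J_t^s(n)$. Substituting this into the second claim of Proposition 1 proves Theorem 1.

Now take $\rho=s$ and let $\Lambda=m\log T/(LH\sqrt T)$. Theorem 1 and Lemma 4 give
$$\mathrm{Regret}_T\le LHT\Big[\frac{18\Lambda(1+\tau_0)}s+\frac{18\Lambda\tau_1}{\sqrt\nu\,s^{3/2}}+2s\Big].$$
Let
$$s_0=\max\Big\{\big(\Lambda(1+\tau_0)\big)^{1/2},\ \big(\Lambda\tau_1/\sqrt\nu\big)^{2/5}\Big\},\qquad s=\min\{s_0,1\}.$$
If $s_0\le1$, the bracket is at most $38s_0$. If $s_0>1$, the regret is at most $HT\le38LHTs_0$. In both cases (4) follows. ∎

### A.5 PROOF OF PROPOSITION 2

*(a)* Take $\rho=s$ as above. For $\phi\in\Phi$, let $\phi_t$ be its decision and put $n_t^\phi=(1-s)\phi_t+sn_t^\circ$. Once the background demand is revealed, the platform can evaluate $\widehat J_t$ everywhere. This function does not depend on the current decision.

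Replace step 1 by exponential weights over $\Phi$, with losses $\widehat J_t(n_t^\phi)\in[0,H]$. Perform step 2 after the demand is revealed. Exponential weights has expected regret at most $H\sqrt{T\log|\Phi|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Proposition 1 and Lemma 4 give $\widehat J_t(n_t^\phi)\le J_t(\phi_t)+2sLH+B_t$. Summing and applying the second claim of Proposition 1 proves (a).

*(b)* Play in $\mathcal N_t^s$. On each edge run ridge regression with features $\psi_{t,e}=\psi(X_t,z_{t,e})$ and design $M_{t,e}=I+\sum_{t'<t}\psi_{t',e}\psi_{t',e}^\top$.

We use Theorem 2 and Lemmas 10–11 of Abbasi-Yadkori et al. (2011). With probability at least $1-1/T$, every $\vartheta_e$ always lies within $M_{t,e}$-distance
$$R=B+\sigma\sqrt{d_c\log(1+T)+2\log(mT)}$$
of its estimate. Moreover, $\sum_t\|\psi_{t,e}\|^2_{M_{t,e}^{-1}}\le2d_c\log(1+T)$.

Consider the models $\tilde c$ in these ellipsoids that are nondecreasing and $[0,1]$-valued at $X_t$. Choose $n_t$ and $\tilde c$ jointly to minimize the inflated cost under $\tilde c$, and take the resulting inflated equilibrium as the plan. If there is no such model, play arbitrarily in $\mathcal N_t^s$.

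On the confidence event, the planned cost is at most $\min_nJ_t(n)+2sLH$, by Lemma 4. Monotonicity of $\tilde c_e$ gives
$$\big(c_e(z_e)-\tilde c_e(p_e)\big)(p_e-z_e)\le\big(c_e(z_e)-\tilde c_e(z_e)\big)(p_e-z_e)\le2R\|\psi_{t,e}\|_{M_{t,e}^{-1}}.$$
Lemma 1 and Cauchy–Schwarz now yield
$$\mathrm{Regret}_T\le\frac{2mR\sqrt{2d_cT\log(1+T)}}s+2sLHT+H.$$
Tune $s$ as in Appendix A.4. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 THE NETWORK

Let $d=\lceil8\log(8T)\rceil$. Let $k\ge4$ be the least integer with $32^k\ge4T/\tau_1^2$ if $\tau_1>0$, or with $16^k\ge4T/\tau_0^2$ if $\tau_1=0$.

The graph below depends only on $d$ and $k$, and has $m=O(d+k)=O(\log T)$ edges. Put
$$q=\frac1{20m^2},\qquad K=10q,\qquad \delta=\frac q{4^{k+1}-2},\qquad \alpha=\frac\delta{qd},\qquad \Delta=\frac{8\delta}d,\qquad \Gamma=q^22^{-k}.$$

To give a commodity a path segment as an *option*, we join its own origin to the start of the segment by an entry edge. We also join the end of the segment to its own destination by an exit edge. Entry edges have constant cost, and exit edges have cost zero.

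**Lever.** Take vertex-disjoint segments consisting of single edges $e_0,\dots,e_k$ and two-edge paths $a_jb_j$ for $1\le j\le k$. All these edges have cost $c(z)=z$. For each $j\ge1$ there are three background commodities of demand $q$:

- a *copy* commodity with options $e_{j-1}$ and $a_j$;
- a *copy* commodity with options $e_{j-1}$ and $b_j$;
- a *sum* commodity with options $e_j$ and $a_jb_j$.

**Corridor.** Take nodes $v_0,\dots,v_d$. Join $v_{i-1}$ to $v_i$ by two branches $h_i^+g_i^+$ and $h_i^-g_i^-$. The edges $h_i^\pm$ have cost $\alpha z$. The unknown parameter is $\theta\in\{+,-\}^d$. Edge $g_i^{\theta_i}$ has cost $0$, and edge $g_i^{-\theta_i}$ has cost $\Delta$.

**Input.** One more background commodity of demand $q$ has three options. They are $e_0$, a direct edge of cost $K$, and the corridor with entry cost $K-2\delta$.

**Platform.** The platform has three kinds of commodity.

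- *Selector* $i$ has demand $8q$ and starts at $v_{i-1}$. Its destination is reached by free edges from the heads of $h_i^+$ and $h_i^-$. Let $f_i^\pm$ be its flows on these two edges.
- The *captive* commodity sends $8q$ from the tail of $e_k$ to its head.
- The *probe* has demand $q$, a new origin and a new destination, joined by a free direct edge. Its origin has an edge of cost $1$ to every old node. Every old node has a free edge to its destination. Let $r$ be the probe volume that avoids the direct edge.

The graph is acyclic, and no commodity other than the probe has paths beyond those described. The total demand is at most $8qm\le1/2$. Every edge lies on a probe path, so Assumption 2 holds with $\nu=q/m$.

**Reference state.** Let $r=0$, let each lever commodity split evenly, and let the input split evenly between $e_0$ and its direct edge. Every lever segment then costs at most $8.5q$. Choose the remaining entry costs so that each option through a lever segment costs exactly $K$ in this state.

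Let $J_0=68q^2+\beta(3k+1)qK$. This is the value of the objective in the reference state, excluding the selectors.

### B.2 DECISIONS THAT MISS

Call a decision a *hit* if $\sum_if_i^{\theta_i}\le2qd$, and a *miss* otherwise. The variables $f_i^{\theta_i}/(8q)$ lie in $[0,1]$, and for uniform $\theta$ they are independent with mean $1/2$. By Hoeffding's inequality, a fixed decision is a hit with probability at most
$$e^{-d/8}\le\frac1{8T}. \tag{7}$$

We have $\alpha f_i^{\theta_i}\le\Delta$. So after a miss, every corridor route of the input costs at least
$$K-2\delta+\alpha\sum_if_i^{\theta_i}>K.$$
Call the network *closed* if the input is barred from the corridor. After a miss, every equilibrium of the closed network is also an equilibrium of the true one. The closed equilibria do not depend on $\theta$. We let the environment select one by a fixed rule.

When $r=0$, the reference state is a closed equilibrium. Rerouting probe volume $r$ changes each platform load by at most $r$. By Lemma 3, applied to the closed network, it changes each edge cost by at most $r\sqrt m$.

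Each background option in the closed network has at most two edges of nonconstant cost. So the captive and background commodities together save at most $(6k+10)qr\sqrt m\le r/2$. The probe pays at least $r$. Thus every miss satisfies
$$J\ge J_0+r/2. \tag{8}$$

### B.3 THE VALUE OF THE HIDDEN ROUTE

Set $r=0$ and $f_i^{\theta_i}=0$ for all $i$. Define
$$x_j=\frac{(2\cdot4^k-4^j)\delta}{2^j}\quad(0\le j\le k),\qquad y_j=x_j+2^{j-1}\delta\quad(1\le j\le k),\qquad y_{k+1}=0.$$
Direct substitution gives $x_0=q/2$ and $x_j-2y_{j+1}=2^j\delta$ for $0\le j\le k$. All these numbers lie in $[0,q/2]$.

Starting from the reference state, make the following moves.

- Sum commodity $j$ moves $x_j$ from $e_j$ to $a_jb_j$.
- The two copy commodities of stage $j$ move $y_j$ to $e_{j-1}$, one from $a_j$ and one from $b_j$.
- The input moves all its flow to the corridor route with branches $\theta_1,\dots,\theta_d$. This removes $x_0$ from $e_0$.

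The load on $e_j$ changes by $-x_j+2y_{j+1}=-2^j\delta$. The loads on $a_j$ and $b_j$ change by $x_j-y_j=-2^{j-1}\delta$. Each lever commodity therefore sees both its options fall by the same amount, and it stays indifferent.

The input pays $K-2\delta+d\alpha q=K-\delta$. This equals the cost of its option $e_0$ and is less than the cost of its direct edge. Any other corridor branch costs $8\alpha q+\Delta>\alpha q$. The new state is therefore an equilibrium.

In this state no background commodity pays more than $K$ per unit. The captive saves $8q\cdot2^k\delta$, and the selectors pay $d\alpha(8q)^2=64q\delta$ in total. Since $k\ge4$ and $\delta\ge q/4^{k+1}$,
$$\min_nJ(n)\le J_0-8q\delta(2^k-8)\le J_0-\Gamma.$$
With (8), each miss has regret at least $\Gamma+r/2$. Hits have nonnegative regret.

### B.4 PROOF OF THEOREM 3

Use independent Gaussian noise of variance $\tau_0^2+\tau_1^2/n_{t,e}$. Stop the interaction at the first decision that makes $\sum_tr_t$ exceed $T\Gamma$, before its feedback arrives. If there is no such decision, stop after round $T$. Let $\mathcal H_\theta$ be the event that the stopped history contains a hit.

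Let $\mathbb Q_\theta$ be the law of the stopped history in the closed network with parameter $\theta$. Let $\mathbb Q_0$ be its law in the closed network where every $g_i^\pm$ has cost zero. The true interaction agrees with the closed one up to and including the first hit decision. So $\mathcal H_\theta$ has true probability $\mathbb Q_\theta(\mathcal H_\theta)$.

The feedback under $\mathbb Q_0$ and $\mathbb Q_\theta$ differs only by a mean shift of $\Delta$ on $d$ edges. Only the probe places platform flow on these edges. Each such observation has precision at most $\min\{1/\tau_0^2,\ r_t/\tau_1^2\}$, where an entry with zero denominator is omitted.

Since $\delta\le q/(2\cdot4^k)$, we have $d\Delta^2\le16^{-k}$. Also $\Gamma\le2^{-k}$. The chain rule and the choice of $k$ give
$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_\theta)\le\frac{d\Delta^2}2\min\Big\{\frac T{\tau_0^2},\frac{T\Gamma}{\tau_1^2}\Big\}\le\frac18.$$
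By Pinsker's inequality, $\mathbb Q_\theta(\mathcal H_\theta)\le\mathbb Q_0(\mathcal H_\theta)+1/4$. The law $\mathbb Q_0$ does not involve $\theta$. By (7) and a union bound, the average of $\mathbb Q_0(\mathcal H_\theta)$ over $\theta$ is at most $1/8$. Hence some $\theta$ has $\mathbb Q_\theta(\mathcal H_\theta)\le3/8$.

Outside $\mathcal H_\theta$, either all $T$ rounds are misses, or a sequence of misses has total probe volume above $T\Gamma$. In both cases the accumulated regret is at least $T\Gamma/2$. Therefore
$$\mathrm{Regret}_T\ge\frac5{16}T\Gamma\ge\frac{T\,2^{-k}}{1600\,m^4}.$$
Finally, $m=O(\log T)$. Moreover $2^{-k}=\Omega(T^{-1/4})$ if $\tau_1=0$, and $2^{-k}=\Omega(T^{-1/5})$ if $\tau_1>0$. ∎

### B.5 PROOF OF PROPOSITION 3

*(a)* Use the network above with $k=4$. If coverage is not required, delete the probe commodity. In either case the edges $g_i^\pm$ are never observed, so $\mathbb Q_\theta=\mathbb Q_0$. The argument of Appendix B.4 gives regret $\Omega(T/m^4)$.

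*(b)* Keep $d$ and set $q=1/(8d)$. Take disjoint edges $e_0$ and $h_i^\pm$ for $1\le i\le d$. All entry and exit edges are free, and every commodity has demand $q$.

The platform has a captive commodity on $e_0$. It also has selectors $i=1,\dots,d$, which send $f_i^\pm$ over $h_i^\pm$. Background commodity $(i,\pm)$ has options $h_i^\pm$ and $e_0$. With $z_0=q+5qd/4$, the costs are
$$c_{h_i^{\theta_i}}(z)=\frac{1+z-q}2,\qquad c_{h_i^{-\theta_i}}(z)=\frac12,\qquad c_{e_0}(z)=\frac{1+\min\{z-z_0,0\}}2.$$

Call a decision a miss if $\sum_if_i^{\theta_i}>qd/4$. After a miss, let commodity $(i,\theta_i)$ send $f_i^{\theta_i}$ over $e_0$, and let commodity $(i,-\theta_i)$ send all its flow over $e_0$. Then $h_i^{\theta_i}$ has load $q$, and $e_0$ has load above $z_0$. Every option costs $1/2$, so this is an equilibrium. The observed costs do not depend on $\theta$.

Now suppose $f_i^{\theta_i}=0$ for all $i$. Let commodity $(i,\theta_i)$ send $x=qd/(4(d+1))\ge q/8$ over $e_0$, and let the other background commodities use only $e_0$. Then $e_0$ and every $h_i^{\theta_i}$ cost $(1-x)/2$, so this is an equilibrium. No user pays more than $1/2$, and the captive saves at least $q^2/16$. Every miss therefore has regret at least $q^2/16$.

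Until the first hit, the feedback is the same for all $\theta$. By the calculation in (7), for some $\theta$ all $T$ rounds are misses with probability at least $7/8$. The regret is thus $\Omega(Tq^2)=\Omega(T/\log^2T)$. ∎
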